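# Reaching the Limit of Independent Sampling in Games with Collision Extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a finite-sum game can be solved when its samples are drawn independently, as they are in the stochastic variance reduced extragradient method (SVRE) of Chavdarova et al. (2019). Let the $n$ components be $L$-Lipschitz and $\ell$-cocoercive, with a $\mu$-strongly monotone mean. For ill-conditioned games and small $\epsilon$, the optimal cost of accuracy $\epsilon$ is
$$\Theta\Big(\Big(\sqrt{n\ell/\mu}+\min\{\ell,\;n^{1/4}L\}/\mu\Big)\ln\tfrac1\epsilon\Big).$$
The lower bound holds for arbitrary randomized update rules. It shows that the rate of SVRE is optimal in this model when $\ell\le n^{1/4}L$. Past that threshold, a new method that extrapolates only when an index happens to be drawn twice is optimal, and it improves the known rates by a factor of up to $n^{1/4}$. The results also give a polynomial separation between same-sample extragradient and all independent-sample methods.

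## 1 Introduction

Stochastic methods usually draw a new sample at every step. In convex finite-sum minimization this loses nothing. Accelerated variance reduction with independent samples (Allen-Zhu, 2017) matches the lower bound for methods that select their samples freely (Woodworth and Srebro, 2016).

Games are more delicate. Chavdarova et al. (2019) gave a bilinear game on which extragradient diverges when its two half-steps use independent mini-batches. Their remedy, SVRE, keeps the samples independent and adds variance reduction. Its cost is $(n+\ell/\mu)\ln(1/\epsilon)$, where $\ell\in[L,L^2/\mu]$ is the cocoercivity constant. The competing rate is $(n+\sqrt n\,\kappa)\ln(1/\epsilon)$, with $\kappa=L/\mu$ (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022). We know of no independent-sample method that beats the smaller of these two rates, and of no lower bound beyond $n+\kappa$ for individually Lipschitz components.

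We start from a detail in the divergence proof of Chavdarova et al.: the benefit of extrapolation comes entirely from the indices that the two mini-batches share. We show that such coincidences govern the speed of every independent-sample method. By the birthday paradox, one occurs after about $\sqrt n$ draws. It can offset the noise of $\sqrt n$ ordinary steps of size $n^{-1/4}/L$, and no method can make better use of it.

The contributions are the following. (i) We prove a lower bound of $\min\{\ell/\mu,n^{1/4}\kappa\}\ln(1/\epsilon)$ for all independent-sample methods, on games that same-sample extragradient solves in $O(\kappa\ln(1/\epsilon))$ steps (§2.2). (ii) We introduce collision extragradient (CoEG, Alg. 1), which attains the exponent $1/4$ on nonlinear games (§3.1). (iii) We deduce the optimal complexity (§3.2 and Table 1). (iv) We quantify how many deliberately reused samples are needed to go faster (§3.3).

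| Method or bound | Complexity, without logarithms |
|---|---|
| SVRG (Palaniappan and Bach, 2016) | $n+\kappa^2$ |
| Accelerated SVRG; Alacaoglu and Malitsky (2022) | $n+\sqrt n\,\kappa$ |
| SVRE (Chavdarova et al., 2019) | $n+\ell/\mu$ |
| **CoEG** (Theorem 2) | $n+\sqrt{n\ell/\mu}+n^{1/4}\kappa$ |
| **Lower bound** for $\ell/\mu\ge n$ (Theorem 3) | $n+\sqrt{n\ell/\mu}+\min\{\ell/\mu,\,n^{1/4}\kappa\}$ |

*Table 1: Independent-sample methods for strongly monotone finite-sum games.*

**Algorithm 1: CoEG.** The inputs are $\omega_0$, a step size $\gamma$ and an integer $b\ge1$. Set $\omega=\omega_0$, $\eta=\gamma/(20\sqrt b)$, and $\alpha_i=F_i(\omega_0)$ for all $i$. Repeat the following epoch, with $\bar\alpha=\frac1n\sum_i\alpha_i$ and $y_i=\alpha_i-\bar\alpha$ fixed at its start.

1. *Collision.* Draw indices, evaluating $F_i(\omega)$ for each new one, until some index $j$ appears a second time. Use this last draw to evaluate $F_j$ at $\tilde\omega=\omega-\gamma(F_j(\omega)-y_j)$. Set $\omega'=\omega-\frac{\gamma}{10}(F_j(\tilde\omega)-y_j)$.
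2. *Gradient steps.* Sample $N\in\{0,1,\dots\}$ from the geometric law with mean $b$. Starting from $z=\omega$, repeat $N$ times: draw $i$ and set $z\leftarrow z-\eta(F_i(z)-y_i)$.
3. *Memory.* Draw $b$ indices and set $\alpha_i\leftarrow F_i(\omega)$ for each.
4. *Averaging.* Set $\omega\leftarrow(\omega'+z)/2$.

## 2 Finite-Sum Games and Independent Samples

### 2.1 Formulation

Two players control $\theta$ and $\varphi$ and minimize $\frac1n\sum_i\mathcal L_i^G$ and $\frac1n\sum_i\mathcal L_i^D$, respectively. The game is zero-sum if $\mathcal L_i^D=-\mathcal L_i^G$ for all $i$. Write
$$\omega=(\theta,\varphi),\qquad F_i=(\nabla_\theta\mathcal L_i^G,\nabla_\varphi\mathcal L_i^D),\qquad F=\tfrac1n\textstyle\sum_iF_i .$$

**Assumption 1.** For all $i,\omega,\omega'$,
$$\|F_i(\omega)-F_i(\omega')\|^2\le\min\big\{L^2\|\omega-\omega'\|^2,\ \ell\langle F_i(\omega)-F_i(\omega'),\omega-\omega'\rangle\big\},$$
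$$\langle F(\omega)-F(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2 .$$

Throughout, $L\le\ell\le L^2/\mu$. The equilibrium $\omega^*$ is the unique zero of $F$. A game is *interpolating* if $F_i(\omega^*)=0$ for all $i$, as in the counterexample of Chavdarova et al. The *relative error* of a point $\hat\omega$ is $\|\hat\omega-\omega^*\|^2/\|\omega_0-\omega^*\|^2$. The lower bounds assume $\kappa\ge\kappa_0:=108000$. We have not optimized any constant.

**Definition 1.** An *independent-sample method* works in rounds and adaptively chooses between two kinds.

- In a *draw*, of cost $1$, it is shown a fresh uniform index $i$. It then submits at most $k$ points and receives the values of $F_i$ at them.
- In a *full pass*, of cost $n$, it submits at most $k$ points and receives the values of all components at them.

The number $k$ is arbitrary but does not depend on the dimension. Memory, randomness and computation are unrestricted. The method has *budget* $T$ if its total cost never exceeds $T$.

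With uniform sampling, this covers SVRE, SVRG, SAGA, SARAH and their accelerated or restarted versions. It also covers coordinate-wise rules such as Adam, since we make no span assumption. It excludes evaluating a component and then deliberately evaluating it again at a point computed from the answer.

### 2.2 Independence slows down every method

**Theorem 1 (Cost of independent samples).** There are universal constants $\epsilon_0\in(0,1/2)$ and $C>0$ with the following property. For every independent-sample method with budget $T$, there is an interpolating quadratic game satisfying Assumption 1 on which, with probability at least $3/4$, the output has relative error at least $\epsilon_0e^{-CT/\tau}$. This holds in each of the following cases:

- **(a)** $\tau=\min\{\ell,n^{1/4}L\}/\mu$.
- **(b)** $\tau=\min\{\sqrt{\ell L},n^{1/4}L\}/\mu$, and the game is zero-sum.
- **(c)** $\ell=L^2/\mu$, $\tau=\min\{\kappa^2,n^{1/4}\kappa\}$, and the game is zero-sum and bilinear apart from the penalty $\frac\mu2(\|\theta\|^2-\|\varphi\|^2)$.

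*Proof sketch.* Complete proofs are in the appendix. Fix $1\le\sigma\le n^{1/4}$. The game has two blocks, mixed by a random rotation so that the method cannot treat them separately. The *slow block* is a noiseless chain with links of strength about $L/\sigma$. Solving it requires a polynomial of degree about $\kappa/\sigma$ in the chain matrix.

In the *noisy block*, each component acts by its own skew-symmetric matrix of norm about $L$. A polynomial that makes progress on the chain creates error in this block, unless repeated indices cancel the error. A count of subsequences of the draws shows that the usable degree is of order
$$T\big(\sigma^{-2}+\sigma^2/n\big).$$
The first term comes from averaging and the second from coincidences. For $\sigma\le n^{1/4}$ the first dominates, so $T$ must be of order $\sigma\kappa$. Cocoercivity imposes the remaining restriction on $\sigma$. ∎

In these games every $F_i$ is $\mu$-strongly monotone and vanishes at $\omega^*$. An extragradient step of size $1/(4L)$ that uses the *same* sample twice therefore multiplies the squared error by at most $1-\mu/(4L)$, by the standard analysis (Tseng, 1995; Mishchenko et al., 2020). This memoryless method costs $O(\kappa\ln(1/\epsilon))$. By (c), when $n\ge\kappa^4$, every independent-sample method needs order $\kappa^2\ln(1/\epsilon)$, whatever variance reduction or momentum it uses.

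## 3 Exploiting Coincidences with Collision Extragradient

### 3.1 CoEG: collision extragradient

Let $V$ be the second moment of the gradient estimate at the start of an epoch. Taking $b$ gradient steps of size $\eta$ adds about $b\eta^2V$ to the squared error. One same-sample extragradient step of size $\gamma\approx1/L$ removes about $\gamma^2V$. A single such step thus permits $\eta\approx1/(L\sqrt b)$, and independent draws supply one for every $b\approx\sqrt n$ steps. Alg. 1 is built on this balance. It is an independent-sample method with $k=1$, so its cost equals its number of component evaluations.

**Theorem 2.** Let Assumption 1 hold, $b=\lceil\sqrt n\rceil$ and $\epsilon\le1/2$. With $\gamma=\min\{1/(4L),\sqrt{b/(n\ell\mu)}\}$, CoEG reaches expected relative error $\epsilon$ at expected cost
$$O\Big(\big(n+\sqrt{n\ell/\mu}+n^{1/4}\kappa\big)\ln\tfrac n\epsilon\Big).$$
On an interpolating game, keep all $\alpha_i=0$, omit step 3 and take $\gamma=1/(4L)$. The expected cost is then $O\big((\sqrt n+n^{1/4}\kappa)\ln\frac1\epsilon\big)$.

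The parameters of the second variant do not involve $\mu$ or $\ell$, so it is $\mu$-adaptive in the sense of Chavdarova et al.

### 3.2 Optimal complexity

Let $T^*(\epsilon)$ be the least budget with which some independent-sample method reaches relative error $\epsilon$ with probability at least $1/2$, on every game satisfying Assumption 1 and in every dimension. Define $T^*_{\rm int}(\epsilon)$ in the same way for interpolating games.

**Theorem 3.** Let $\kappa\ge\kappa_0$, and let $\epsilon$ be below a universal constant. Then
$$T^*_{\rm int}(\epsilon)=\Theta\Big(\frac{\min\{\ell,n^{1/4}L\}}{\mu}\ln\frac1\epsilon\Big).$$
If also $\ell/\mu\ge n$ and $\epsilon\le1/n$, then
$$T^*(\epsilon)=\Theta\Big(\Big(\sqrt{\frac{n\ell}\mu}+\frac{\min\{\ell,n^{1/4}L\}}{\mu}\Big)\ln\frac1\epsilon\Big).$$
Both formulas remain valid for the class of zero-sum games if $\ell\ge\sqrt nL$ or $\ell=L^2/\mu$.

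The condition $\ell/\mu\ge n$ leaves out only the regime in which SVRE already needs just a logarithmic number of passes. Outside that regime, its rate cannot be improved in this model when $\ell\le n^{1/4}L$. For larger $\ell$ it can be far from optimal. If $\ell=\sqrt nL$ and $\kappa\ge n$, the best earlier rates in Table 1 are $\sqrt n\,\kappa$, while the optimum is $n^{1/4}\kappa$.

### 3.3 How much reuse is needed

Call a round *chosen* if it is like a draw, except that the method selects the index. The next result interpolates between independent-sample and same-sample methods.

**Proposition 1.** Let $\ell=L^2/\mu$ and $1\le\sigma\le\min\{n^{1/4},\kappa/\kappa_0\}$. On interpolating games, expected relative error $\epsilon\le1/2$ can be reached with $O(\sigma\kappa\ln\frac1\epsilon)$ draws in expectation and $O(\frac\kappa\sigma\ln\frac1\epsilon)$ chosen rounds.

Conversely, consider any method with budget $T$ and $P$ additional chosen rounds. On some game as in Theorem 1(c), with probability at least $3/4$, its relative error is at least
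$$\epsilon_0\exp\Big(-C'\Big(\frac{T}{\sigma\kappa}+\frac{P\sigma\ln(2\sigma)}{\kappa}\Big)\Big),$$
where $C'$ is universal.

Along this tradeoff, the product of the numbers of fresh and reused samples is $\kappa^2$, up to logarithms.

## 4 Related work

Mishchenko et al. (2020) analyzed same-sample extragradient, and Vaswani et al. (2019) studied it under interpolation. Hsieh et al. (2020) stabilized the independent-sample version by using two step sizes. Gorbunov et al. (2022) and Yoon and Loizou (2026) compare the two versions, and the latter give problems on which each one fails. These results concern specific update rules, whereas Theorem 1 concerns all of them.

For individually Lipschitz components, Han et al. (2024) prove a lower bound of order $(n+\kappa)\ln(1/\epsilon)$. Their bounds with a factor $\sqrt n$, and that of Zhou (2026), assume only mean-square Lipschitz continuity. Novoselov et al. (2026) prove lower bounds for fresh samples under a strong growth condition. For one worker, and in terms of the Lipschitz constant of the samples, their bound is of order $\kappa\ln(1/\epsilon)$. None of these results separates independent sampling from reuse. Point-SAGA (Defazio, 2016; Sadiev et al., 2024) uses component resolvents and lies outside Definition 1.

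Our proofs use several known tools. The table $(\alpha_i)$ comes from SAGA (Defazio et al., 2014), and geometric epochs come from Hofmann et al. (2015) and Lei and Jordan (2017). Controlling variance by pulling iterates toward an anchor is used by Carmon et al. (2019) and Alacaoglu and Malitsky (2022). Inequality (7) is of the kind used in projective splitting with forward steps (Johnstone and Eckstein, 2022).

In the lower bound, the slow block is a chain in the style of Nesterov (2004). The noisy block is built from creation operators on the full Fock space (Nica and Speicher, 2006). Lemma 1 is a random rotation argument related to those of Woodworth and Srebro (2016) and Chewi et al. (2023).

## 5 Discussion

Independent sampling has a polynomial cost in games that it does not have in convex minimization. Repeated indices cap this cost, which is why the exponent is $1/4$ rather than the $1/2$ usually found in variance reduction.

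The hard games have very large dimension, and we make no empirical claim about GAN training. Two questions remain open. For zero-sum games with $L\ll\ell\ll\sqrt nL$, Theorem 1(b) does not match the upper bounds. Also, CoEG looks at the index before selecting its query point. A method that must commit to its points first can submit all candidate extrapolations and use the same number of draws, but we do not know how many evaluations it needs.

## A Definitions and Lemmas

In the lower bounds we translate so that $\omega_0=0$. We write $I_t$ for the set of indices evaluated in round $t$.

### A.1 Quadratic games and linear spans

Given symmetric matrices $S_i\in\mathbb R^{m\times m}$, arbitrary matrices $X_i\in\mathbb R^{m\times m}$ and vectors $c_i\in\mathbb R^m$, set
$$F_i(\theta,\varphi)=(S_i\theta+X_i\varphi-c_i,\ \ S_i\varphi+X_i\theta-c_i).\tag{1}$$
These are the operators of the game with $\mathcal L_i^G=\frac12\theta^\top S_i\theta+\theta^\top(X_i\varphi-c_i)$ and $\mathcal L_i^D(\theta,\varphi)=\mathcal L_i^G(\varphi,\theta)$. If the $X_i$ are skew-symmetric, they are also the operators of the zero-sum game
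$$\mathcal L_i^G=-\mathcal L_i^D=\tfrac12\theta^\top S_i\theta+\theta^\top X_i\varphi-\tfrac12\varphi^\top S_i\varphi-c_i^\top(\theta-\varphi).$$

In the coordinates $(\theta\pm\varphi)/\sqrt2$, the linear part of $F_i$ is $(S_i+X_i)\oplus(S_i-X_i)$. So it suffices to check Assumption 1 on these two matrices. The equilibrium is $(v,v)$, where $\sum_i(S_i+X_i)v=\sum_ic_i$.

If $S\succeq0$, $X$ is skew-symmetric and $X^\top X\preceq\beta S$, then
$$\|(S\pm X)x\|^2\le2\|Sx\|^2+2\|Xx\|^2\le(2\|S\|+2\beta)\,\langle(S\pm X)x,x\rangle.\tag{2}$$

Define $Z_0=\{0\}$ and
$$Z_t=Z_{t-1}+\sum_{i\in I_t}\big(S_iZ_{t-1}+X_iZ_{t-1}+\mathbb Rc_i\big),$$
and let $Z$ be the last of these spaces.

To hide the coordinates, let $S_i$ and $X_i$ act on $\mathbb R^{m\times N}$ by left multiplication. Fix a unit vector $e\in\mathbb R^N$, and let $U$ be a uniformly random orthogonal map of $\mathbb R^{m\times N}$ with the Frobenius inner product. The *rotated game* is (1) with the data $US_iU^{-1}$, $UX_iU^{-1}$ and $U(c_ie^\top)$. Both blocks of its equilibrium equal $U(ve^\top)$. This operation preserves Assumption 1, interpolation, and the zero-sum and bilinear forms.

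**Lemma 1.** Fix a game (1) with $v\ne0$, and a method with a bounded number of rounds, possibly including chosen rounds. If $N$ is large enough, then with probability at least $7/8$ the relative error on the rotated game is at least
$$\operatorname{dist}(v,Z)^2/(2\|v\|^2).$$

*Proof.* Condition on the draws and the internal randomness, which are independent of $U$. Call each of the two blocks of a submitted point a *query*. Treat $\hat x=(\hat\theta+\hat\varphi)/2$, formed from the output, as a last query. The number of queries is at most some $k'$ independent of $N$. By convexity, the relative error is at least $\|\hat x-U(ve^\top)\|^2/\|v\|^2$.

*An observer.* We describe an observer who knows everything the method knows. The observer holds the current space $Z_t$, a subspace $W\subset\mathbb R^N$ that is initially zero, and the restriction of $U$ to
$$E=\{M+ze^\top:\ \text{the rows of }M\text{ lie in }W,\ z\in Z_t\}.$$
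We maintain the invariant that, given the observer's information, $U$ is uniform among the orthogonal maps with this restriction. We only ever reveal $U$ on a subspace, or $U^{-1}$ on a vector, determined by earlier information. By invariance of Haar measure, either operation leaves $U$ uniform among the maps consistent with what has been revealed.

Process the queries of round $t+1$ one at a time. If a query $x$ has a nonzero component $x_\perp$ orthogonal to $UE$, reveal $U^{-1}x_\perp$, add its row space to $W$, and reveal $U$ on the enlarged $E$. Now $U^{-1}x\in E$, and $\dim W$ has grown by at most $m$.

After the last query of the round, replace $Z_t$ by $Z_{t+1}$ and reveal $U$ on the new $E$. Left multiplication keeps rows in $W$, so the observer can compute all answers of the round.

*The vector $e$ stays far from $W$.* Suppose $e\notin W$, and let $\hat e$ be its normalized projection on $W^\perp$. The direction of $U^{-1}x_\perp$ is uniform in $E^\perp$. It is therefore distributed as the direction of
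$$G=g\hat e^\top+G',$$
where $g$ is standard Gaussian in $Z_t^\perp$ and the rows of $G'$ are independent standard Gaussians in $(W+\mathbb Re)^\perp$. The latter space has dimension at least $N-mk'-1$.

For every $\xi\in\mathbb R^m$ we have $|\langle G^\top\xi,\hat e\rangle|\le\|g\|\|\xi\|$ and $\|G^\top\xi\|^2\ge\lambda_{\min}(G'G'^\top)\|\xi\|^2$. The row space of $G$ lies in $W^\perp$. Adding it to $W$ thus multiplies $\operatorname{dist}(e,W)^2$ by at least
$$1-\|g\|^2/\lambda_{\min}(G'G'^\top).$$
As $N\to\infty$, $G'G'^\top/N\to I$ in probability, while $\mathbb E\|g\|^2\le m$. For large $N$, the factor is therefore at least $1-1/(2k')$ with conditional probability at least $1-1/(8k')$. By a union bound, $\operatorname{dist}(e,W)^2\ge1/2$ at the end with probability at least $7/8$.

Finally, $U^{-1}\hat x=M+ze^\top$ with $z\in Z$ and the rows of $M$ in $W$. Projecting all rows on $W^\perp$ gives $\|\hat x-U(ve^\top)\|^2\ge\|z-v\|^2\operatorname{dist}(e,W)^2$. ∎

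### A.2 The slow block

Let $d_0,\dots,d_h$ be the standard basis of $\mathbb R^{h+1}$. Let $Q$ be the shift, with $Qd_j=d_{j+1}$ for $j<h$ and $Qd_h=0$. Let $\Pi_r$ be the projection on the coordinates $j\ge r$.

**Lemma 2.** Fix $\nu>0$ and an integer $r\ge0$. Suppose that either $J=Q$ and $\zeta_0=1+\nu$, or $J=Q-Q^\top$ and $\zeta_0\in(0,\nu]$ is fixed. Let $w$ be the normalization of $(\zeta_0I+J)^{-1}d_0$. Then $\|\Pi_rw\|^2\ge\frac12e^{-2\nu r}$ for all large $h$.

*Proof.* Define $q\in(0,1)$ by $1/q=\zeta_0$ in the first case and by $1/q-q=\zeta_0$ in the second. In both cases $1/q\le1+\nu$, and
$$(\zeta_0I+J)\sum_{j\le h}(-q)^jd_j=q^{-1}d_0+O(q^h).$$
The matrix $\zeta_0I+J$ is strongly monotone uniformly in $h$, so its inverse is uniformly bounded. Hence $\|\Pi_rw\|^2\to q^{2r}\ge e^{-2\nu r}$ as $h\to\infty$. ∎

### A.3 The noisy block

Fix $1\le\sigma\le n^{1/4}$ and put $\delta=1/(18\sigma)$. Consider words in the $2n$ letters $1,\dots,n,1',\dots,n'$. Both $i$ and $i'$ are said to have *index* $i$. Write $u^-$ for the word $u$ without its first letter. Let $\chi_a(u)$ be $1$ if $u$ starts with the letter $a$, and $0$ otherwise.

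Let $\mathcal H$ have orthonormal basis $\{e_u:|u|\le h\}$, where $h$ exceeds the number of rounds. Set $R_ae_u=e_{au}$ for $|u|<h$, and $R_ae_u=0$ for $|u|=h$. Define
$$K_i=R_i-R_i^\top,\qquad B_i=(R_{i'}+\delta I)(R_{i'}+\delta I)^\top+\delta^2I .$$
Then $K_i$ is skew-symmetric, $\|K_i\|\le2$, and $\delta^2I\preceq B_i\preceq\frac32I$. For $|u|<h$,
$$\begin{aligned}K_ie_u&=e_{iu}-\chi_i(u)e_{u^-},\\ B_ie_u&=\delta e_{i'u}+(2\delta^2+\chi_{i'}(u))e_u+\delta\chi_{i'}(u)e_{u^-}.\end{aligned}\tag{3}$$

Define polynomials in one variable $\zeta$ by $P_\emptyset=1$ and
$$\begin{aligned}P_{iu}&=\delta\zeta P_u+\chi_i(u)P_{u^-},\\ P_{i'u}&=-\big(\delta\zeta^2+2\delta+\chi_{i'}(u)/\delta\big)P_u-\chi_{i'}(u)P_{u^-}.\end{aligned}$$
Let $\Gamma$ be the linear map $e_u\mapsto P_u$. Substituting in (3) gives, for $|u|<h$,
$$\Gamma K_ie_u=\delta\zeta\,\Gamma e_u,\qquad\Gamma B_ie_u=-\delta^2\zeta^2\,\Gamma e_u.\tag{4}$$

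The *reachable words* are given by $\mathcal W_0=\{\emptyset\}$ and
$$\mathcal W_t=\mathcal W_{t-1}\cup\{au:\ u\in\mathcal W_{t-1},\ \text{the index of }a\text{ is in }I_t\}.$$
These sets are closed under $u\mapsto u^-$. Let $\mathcal W$ be the last one. For a polynomial $f=\sum_jf_j\zeta^j$, put $\|f\|_*=\sum_j|f_j|4^j$. This norm is submultiplicative.

**Lemma 3.** For an independent-sample method with budget $T$, with probability at least $7/8$,
$$\sum_{u\in\mathcal W}\|P_u\|_*^2\le4^r,\qquad\text{where }r=2+\lceil600\,T/\sigma^2\rceil.$$

*Proof.* Let $\rho(u)$ count the adjacent pairs of letters in $u$ that have equal index, and set
$$M(u)=\sigma^{-|u|}(20\sigma^2)^{\rho(u)}.$$
We first show that $\|P_u\|_*\le M(u)$, by induction on the length. If $\rho(au)=\rho(u)$, then $\chi_a(u)=0$, so $\|P_{au}\|_*\le18\delta M(u)=M(au)$. Otherwise we use $M(u^-)\le\sigma M(u)$ to get
$$\|P_{au}\|_*\le(18\delta+1/\delta+\sigma)M(u)\le20\sigma M(u)=M(au).$$

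Inserting one letter in a word increases $\rho$ by at most one, so it multiplies $M^2$ by at most $400\sigma^2$. A reachable word takes at most one letter from each round. A draw offers two letters, and each of the at most $T/n$ full passes offers $2n$.

Let $i_1,\dots,i_T$ be the first $T$ draws, whether used or not. Deleting the letters that come from full passes gives
$$\sum_{u\in\mathcal W}M(u)^2\le(1+800n\sigma^2)^{T/n}\sum_{j=0}^T2^j\sum_{t_1>\dots>t_j}M(i_{t_1}\cdots i_{t_j})^2.\tag{5}$$
This holds however the method schedules its full passes.

In a fixed subsequence of the draws, the events that adjacent terms coincide are independent, each with probability $1/n$. Since $\sigma^4\le n$,
$$\mathbb E\,M(i_{t_1}\cdots i_{t_j})^2\le\big(\sigma^{-2}+400\sigma^2/n\big)^j\le(401/\sigma^2)^j.$$
So the double sum in (5) has expectation at most $(1+802/\sigma^2)^T$. Also $\ln(1+800n^{3/2})\le7\sqrt n$, so the prefactor is at most $e^{7T/\sqrt n}\le e^{7T/\sigma^2}$. By Markov's inequality, the right side of (5) is at most $8e^{809T/\sigma^2}\le4^r$ with probability at least $7/8$. ∎

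## B Proof of Theorems

### B.1 Proof of Theorem 1

**The games.** Let $\bar\sigma=\ell/L$ in cases (a) and (c), and $\bar\sigma=\sqrt{\ell/L}$ in case (b). Set
$$\sigma=\min\{n^{1/4},\bar\sigma,\kappa/\kappa_0\},\quad s=\frac L{6000},\quad\lambda=s\delta=\frac{L}{\kappa_0\sigma},\quad\nu=\frac\mu\lambda=\frac{\kappa_0\sigma}\kappa\le1.$$
Then $\sigma\ge1$. Since $\bar\sigma\le\kappa$, we also have $\sigma\kappa\ge\tau/\kappa_0$.

On $\mathcal H\oplus\mathbb R^{h+1}$, let $X_i=s(K_i\oplus\delta J)$. The matrices $J$ and $S_i$, and an associated polynomial $\pi$, are as follows.

| Case | $J$ | $S_i$ | $\pi(\zeta)$ |
|---|---|---|---|
| (a) | $Q$ | $(\mu+\lambda)I$ | $\mu+\lambda+\lambda\zeta$ |
| (b) | $Q-Q^\top$ | $\mu I+s(B_i\oplus\delta^2J^\top J)$ | $\mu+\lambda\zeta-\lambda\delta\zeta^2$ |
| (c) | $Q-Q^\top$ | $\mu I$ | $\mu+\lambda\zeta$ |

The polynomial $\pi$ has a root $-\zeta_0$, with $\zeta_0=1+\nu$ in (a) and $0<\zeta_0\le\nu$ in (b) and (c). Take $r$ from Lemma 3. Take $h>T$ large enough for Lemma 2, and let $w$ be the vector defined there. Set
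$$v=e_\emptyset\oplus w,\qquad c_i=(S_i+X_i)v.$$
The game (1) is then interpolating, and it is zero-sum in (b) and (c).

**Assumption 1.** We have $\|S_i\|,\|X_i\|\le2s$, so the components are $L$-Lipschitz. The symmetric part of $S_i\pm X_i$ is at least $\mu I$ in every case.

For cocoercivity, (2) applies with the following values of $\beta$:

- $\beta=4s^2/\lambda=72s\sigma$ on the noisy block in (a);
- $\beta=4s/\delta^2=1296s\sigma^2$ on both blocks in (b);
- $\beta=4s^2/\mu$ on both blocks in (c).

In each case $4s+2\beta\le\ell$. On the slow block in (a), the matrix is $A=aI\pm\lambda Q$ with $a=\mu+\lambda$. Expanding $\|Ax-ax\|^2\le a^2\|x\|^2$ gives $\|Ax\|^2\le2a\langle Ax,x\rangle$, and $2a\le\ell$.

**The reachable vectors.** For $g\in\mathcal H$, write $[g]=g\oplus(\Gamma g)(J)w$. Thus $v=[e_\emptyset]$.

Suppose $g$ is supported on $\mathcal W_{t-1}$ and $i\in I_t$. By (3) and (4), both $X_i[g]$ and $S_i[g]$ have the form $[g']$ with $g'$ supported on $\mathcal W_t$. The polynomial $\Gamma g'$ is $\lambda\zeta\,\Gamma g$ for $X_i$, and $(\pi-\lambda\zeta)\Gamma g$ for $S_i$. In particular, the polynomial of $c_i$ is $\pi$.

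By induction, every vector in $Z_t$ is $[g]$ for some $g$ supported on $\mathcal W_t$ with $(\Gamma g)(-\zeta_0)=0$. Hence every $z\in Z$ satisfies
$$v-z=g\oplus f(J)w,\qquad f=\Gamma g,\qquad f(-\zeta_0)=1,$$
for some $g$ supported on $\mathcal W$.

**The error.** On the event of Lemma 3, the Cauchy–Schwarz inequality gives $\|f\|_*\le2^r\|g\|$. Split $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the terms of degree at most $r$. Since $\|J\|\le2$ and $\zeta_0\le2$, both $\|f_{\rm hi}(J)\|$ and $|f_{\rm hi}(-\zeta_0)|$ are at most
$$\sum_{j>r}|f_j|2^j\le2^{-r-1}\|f\|_*\le\|g\|/2.$$

Write $f_{\rm lo}(\zeta)=f_{\rm lo}(-\zeta_0)+(\zeta+\zeta_0)\tilde f(\zeta)$, with $\deg\tilde f<r$. The vector $(J+\zeta_0I)w$ is a multiple of $d_0$, and $\Pi_r\tilde f(J)d_0=0$. Therefore
$$\Pi_rf(J)w=\big(1-f_{\rm hi}(-\zeta_0)\big)\Pi_rw+\Pi_rf_{\rm hi}(J)w.$$
It follows that $\|f(J)w\|+\|g\|\ge\|\Pi_rw\|$. By Lemma 2,
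$$\|v-z\|^2\ge\tfrac12\|\Pi_rw\|^2\ge\tfrac14e^{-2\nu r}.$$

Now apply Lemma 1, noting that $\|v\|^2=2$. With probability at least $3/4$, the relative error on the rotated game is at least
$$\tfrac1{16}e^{-2\nu r}.\tag{6}$$
By averaging, the same holds for some fixed $U$. Finally,
$$\nu r\le3+600\kappa_0T/(\sigma\kappa)\le3+600\kappa_0^2T/\tau.$$
The theorem follows with $\epsilon_0=e^{-6}/16$ and $C=1200\kappa_0^2$. ∎

### B.2 Proof of Theorem 2

Condition on the state $(\omega,\alpha)$ at the start of an epoch. For now let $b\ge1$ and $\gamma\le1/(4L)$ be arbitrary. Write $\operatorname{av}$ for the average over $i$, and put $y_i^*=F_i(\omega^*)$. Define
$$D=\|\omega-\omega^*\|^2,\qquad V=\operatorname{av}\|F_i(\omega)-y_i\|^2,\qquad\Sigma=\operatorname{av}\|F_i(\omega)-y_i^*\|^2,$$
$$Y=\operatorname{av}\|y_i-y_i^*\|^2,\qquad H=\operatorname{av}\|\alpha_i-y_i^*\|^2.$$
Since $\operatorname{av}y_i=\operatorname{av}y_i^*=0$, we have $H=Y+\|\bar\alpha\|^2$. A superscript $+$ denotes a value at the end of the epoch.

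**The collision step.** Put $r_i=F_i(\omega)-y_i$ and $g_i=F_i(\omega-\gamma r_i)-y_i$. Then $\|g_i-r_i\|\le\|r_i\|/4$. Monotonicity of $F_i$ gives
$$\langle g_i+y_i-y_i^*,\ \omega-\gamma r_i-\omega^*\rangle\ge0.$$
Average over $i$, using $\langle g_i,r_i\rangle\ge\frac34\|r_i\|^2$ and $2\operatorname{av}\langle y_i-y_i^*,r_i\rangle=\Sigma-Y-V$. This gives
$$\operatorname{av}\langle g_i,\omega-\omega^*\rangle\ge\tfrac\gamma4V+\tfrac\gamma2(\Sigma-Y).\tag{7}$$
The first repeated index $j$ is uniform, by symmetry. Since $\omega'=\omega-\gamma g_j/10$ and $\|g_j\|\le\frac54\|r_j\|$, we obtain $\mathbb E\|\omega'-\omega\|^2\le\gamma^2V/64$ and
$$\mathbb E\|\omega'-\omega^*\|^2\le D-\big(\tfrac1{20}-\tfrac1{64}\big)\gamma^2V-\tfrac{\gamma^2}{10}(\Sigma-Y).\tag{8}$$

**The gradient steps.** Let $z_0=\omega,z_1,\dots$ be the iterates of step 2, continued indefinitely, and put $a_t=\mathbb E\|z_t-\omega^*\|^2$. The estimates are unbiased and the components are $L$-Lipschitz, so
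$$a_{t+1}-a_t\le-2\eta\,\mathbb E\langle F(z_t),z_t-\omega^*\rangle+2\eta^2V+2\eta^2L^2\,\mathbb E\|z_t-\omega\|^2.$$
In particular $a_{t+1}\le(1+4\eta^2L^2)a_t+\text{const}$. Since $4\eta^2L^2<1/b$, the expectation $\mathbb Ea_N$ is finite.

The geometric law satisfies $\mathbb Ea_N=\frac1{b+1}a_0+\frac b{b+1}\mathbb Ea_{N+1}$. Equivalently, $\mathbb Ea_N=a_0+b\,\mathbb E(a_{N+1}-a_N)$. For $z=z_N$, define
$$G=\mathbb E\langle F(z),z-\omega^*\rangle,\qquad\Delta=\mathbb E\|z-\omega\|^2.$$
Substituting $\eta=\gamma/(20\sqrt b)$ yields
$$\mathbb E\|z-\omega^*\|^2\le D-\tfrac{\gamma\sqrt b}{10}G+\tfrac{\gamma^2}{200}V+\tfrac1{3200}\Delta.\tag{9}$$

**Averaging.** We have
$$2D^+=\|z-\omega^*\|^2+\|\omega'-\omega^*\|^2-\tfrac12\|z-\omega'\|^2$$
and $\|z-\omega'\|^2\ge\frac12\|z-\omega\|^2-\|\omega'-\omega\|^2$. Combine these with (8) and (9). Since $\frac1{20}-\frac1{64}-\frac1{200}-\frac1{128}\ge\frac1{50}$,
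$$2\,\mathbb ED^+\le2D-\tfrac{\gamma\sqrt b}{10}G-\tfrac{\gamma^2}{50}V-\tfrac15\Delta-\tfrac{\gamma^2}{10}(\Sigma-Y).\tag{10}$$
Strong monotonicity also gives
$$D\le2G/\mu+2\Delta.\tag{11}$$

**Interpolating games.** Here $Y=0$. With $\gamma=1/(4L)$, (10) and (11) show that $\mathbb ED$ falls by a factor $e$ in
$$O(1+\kappa/\sqrt b)\ \text{ epochs}.\tag{12}$$
From now on take $b=\lceil\sqrt n\rceil\le n$. After $b$ distinct draws, each further draw is a repeat with probability at least $b/n$. Step 1 therefore costs at most $b+n/b\le2b$ in expectation, and a whole epoch costs at most $4b$. This proves the second claim.

**General games.** Step 3 refreshes each entry with probability $p=1-(1-1/n)^b\ge b/(2n)$. Thus $\mathbb EH^+=H+p(\Sigma-H)$. Define
$$\Phi=2D+\frac{\gamma^2}{10p}H,\qquad\Psi=\gamma\sqrt b\,G+\gamma^2V+\Delta+\gamma^2\|\bar\alpha\|^2.$$
When the update of $H$ is added to (10), the terms in $\Sigma$ cancel, and we obtain $\mathbb E\Phi^+\le\Phi-\Psi/50$.

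Next, write
$$y_i-y_i^*=(y_i-F_i(\omega))+(F_i(\omega)-F_i(z))+(F_i(z)-y_i^*).$$
Assumption 1 gives $Y\le3V+3L^2\Delta+3\ell G$, and hence $\gamma^2H\le3(1+\gamma\ell/\sqrt b)\Psi$. Together with (11), this shows that $\Phi\le A\Psi$, where
$$A=4+\frac4{\gamma\mu\sqrt b}+\frac{3n}{5b}\Big(1+\frac{\gamma\ell}{\sqrt b}\Big).$$
So $\mathbb E\Phi^+\le(1-1/(50A))\Phi$. For the stated $\gamma$, the expected cost of reducing $\mathbb E\Phi$ by a factor $e$ is
$$O(bA)=O\Big(n+\frac{\sqrt b}{\gamma\mu}+\frac{n\gamma\ell}{\sqrt b}\Big)=O\big(n+\sqrt{n\ell/\mu}+n^{1/4}\kappa\big).$$
Initialization costs $n$ and gives $H\le L^2D$, so initially $\Phi\le3nD$. The first claim follows. ∎

### B.3 Proof of Theorem 3

**Upper bounds.** Guarantees in expectation suffice. Aim for expected relative error $\epsilon/4$, stop if the cost would exceed four times its expectation, and apply Markov's inequality twice. Under the conditions of the second formula, $n\le\sqrt{n\ell/\mu}$ and $\ln(n/\epsilon)\le2\ln(1/\epsilon)$.

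If $\ell\ge n^{1/4}L$, use Theorem 2. In this case $\kappa\ge\ell/L\ge n^{1/4}$, so $\sqrt n\le n^{1/4}\kappa$.

If $\ell<n^{1/4}L$, the required rates are known. We include the standard arguments, in the notation of §B.2. Put $G_0=\langle F(\omega),\omega-\omega^*\rangle$, so that $G_0\ge\mu D$ and $\Sigma\le\ell G_0$. On an interpolating game, the step $\omega^+=\omega-F_i(\omega)/\ell$ gives
$$\mathbb ED^+\le D-G_0/\ell\le(1-\mu/\ell)D.$$

On a general game, use SAGA: set $\omega^+=\omega-\eta(F_i(\omega)-y_i)$ and $\alpha_i^+=F_i(\omega)$, with $\eta=1/(6\ell)$. Since $V\le2\Sigma+2H$, the quantity $D+4n\eta^2H$ changes in expectation by at most
$$-2\eta G_0+6\eta^2\Sigma-2\eta^2H\le-\eta\mu D-2\eta^2H.$$
It thus contracts by the factor $1-\min\{\mu/(6\ell),1/(2n)\}$. After an initial full pass it is at most $2nD$, so the cost is $O((n+\ell/\mu)\ln(n/\epsilon))$.

**Lower bounds.** For $\epsilon\le\epsilon_0^2$, Theorem 1 gives the term $\min\{\ell,n^{1/4}L\}/\mu$. Parts (b) and (c) give it for zero-sum games in the stated ranges. It remains to obtain the term $\sqrt{n\ell/\mu}$ with a zero-sum game.

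On $\mathcal H$, take $S_i=\mu I$, $X_i=sK_i$ and $c_i=e_\emptyset$, now with $s=\sqrt{\ell\mu}/4\le L/4$. The Lipschitz constant is at most $\mu+2s\le L$. By (2), the cocoercivity constant is at most $2\mu+8s^2/\mu\le\ell$.

Identify $d_j$ with the unit vector $n^{-j/2}\sum_ue_u$, where the sum runs over the unprimed words of length $j$. On the span of these vectors, the mean of the $X_i$ acts as $(s/\sqrt n)(Q-Q^\top)$. Hence $v/\|v\|$ is the vector $w$ of Lemma 2, with $\zeta_0=\nu=4\sqrt{n\mu/\ell}\le4$.

By (3), every vector of $Z$ is supported on $\mathcal W$. The number of unprimed words of length $j$ in $\mathcal W$ is at most
$$\Big(\sum_t|I_t|\Big)^j\Big/j!\le(eT/j)^j.$$
For $j\ge r:=1+\lfloor6T/n\rfloor$, this is at most $n^j/2$. So for large $h$,
$$\operatorname{dist}(v,Z)^2/\|v\|^2\ge\tfrac12\|\Pi_rw\|^2\ge\tfrac14e^{-2\nu r},\qquad\nu r\le4+24\,T\sqrt{\mu/(n\ell)}.$$
Lemma 1 and averaging over $U$ now give $T^*(\epsilon)=\Omega(\sqrt{n\ell/\mu}\,\ln(1/\epsilon))$ for $\epsilon$ below a universal constant. The larger of the two lower bounds is at least half their sum. ∎

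### B.4 Proof of Proposition 1

For the upper bound, run the interpolating variant of CoEG with $b=\lceil\sigma^2\rceil$. Replace the search for a collision by one draw $j$, followed by one chosen round on $j$. The derivation of (12) used only that $j$ is uniform. So $O(\kappa/\sigma)$ epochs reduce the expected error by a factor $e$. Each epoch uses one chosen round and, in expectation, $b+1$ draws.

For the lower bound, use game (c) of §B.1 with the given $\sigma$ and with $h>T+P$. A chosen round offers two letters, so it multiplies the right side of (5) by at most $1+800\sigma^2$. Lemma 3 therefore holds with
$$r=2+\big\lceil600\,T/\sigma^2+P\log_4(801\sigma^2)\big\rceil.$$
The derivation of (6) is unchanged. Substituting $\nu=\kappa_0\sigma/\kappa\le1$ gives the claim. ∎
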